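\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\def\RR{\mathbb{R}}\def\EE{\mathbb{E}}
\def\cC{\mathcal{C}}\def\cE{\mathcal{E}}\def\cF{\mathcal{F}}
\def\cL{\mathcal{L}}\def\cM{\mathcal{M}}
\def\agg{\mathtt{agg}}\def\clip{\mathtt{clip}}\def\gate{\mathtt{gate}}
\def\bit{\mathtt{bit}}\def\eps{\varepsilon}

\title{Sharp Generalization Error of Softmax Transformers\\ via Rational Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Zhang, Liu, Cai, Wang, and Wang (2022) bound the generalization error of a softmax transformer with $T$ layers, $h$ heads, width $D$, and bounded weights by $O(D^2h^{1/2}T^{3/2}/\sqrt n)$ for every sequence length $L$. Their theorem raises three questions: (a) Is the error smaller at moderate lengths? (b) What is its true order? (c) What does independence of the length cost?

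We answer them in terms of the number $P$ of parameters and the quantity $\Lambda=T\log\gamma+\log(\omega R)$, where $\gamma$ and $\omega$ bound the weights and $R$ bounds the tokens.
\begin{itemize}
\item[-] For (a), we prove that with a clipped pooling output the error is $O(\sqrt{\cC/n})$, where $\cC=PT\min\{\Lambda,\log(4LD\Lambda)\}$. The second term of the minimum matches the rate known for hard attention, even for exponentially large weights.
\item[-] For (b), we prove a lower bound with $PT\min\{\Lambda,\log(LD)\}$ in place of $\cC$, when $T$, $D$, and $\Lambda/\log D$ exceed an absolute constant. The bounds agree up to a constant whenever $\Lambda$ is at most polynomial in $LD$.
\item[-] For (c), we conclude that in this regime the best length-independent bound for constant norms has order $Dh^{1/2}T^{3/2}/\sqrt n$. The exponent $3/2$ is attained at lengths exponential in the depth. At polynomial length and width it drops to $1$, up to a logarithm.
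\end{itemize}
\end{abstract}

\section{Introduction}
A transformer applies the same weights to sequences of all lengths, so one hopes that long sequences do not call for more training data. Zhang et al.\ \cite{source} confirm this for deep softmax transformers with bounded weights. Their proof discretizes the parameters. The Lipschitz constant that it uses is $e^{\Theta(T^2)}$, so each parameter is charged about $T^2$ bits. For hard attention, Yang, Srebro, and Li \cite{ysl} show that the right charge is about $T\log(PL)$ bits. This is far smaller for deep models, but it is unbounded in $L$, and their piecewise polynomial argument does not cover the softmax. The comparison leads to three questions.
\begin{itemize}
\item[(a)] Does softmax attention obey the bound for hard attention? For arbitrary real weights, the bound available for its VC dimension grows like $L^4$ \cite{dooley}.
\item[(b)] What is the true order of the generalization error? The lower bound for hard attention uses exact lookups and weights that grow with $L$. A softmax network with constant norms has neither.
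\item[(c)] What does independence of the length cost? The charge of $T^2$ bits might be an artifact of multiplying layerwise Lipschitz constants.
\end{itemize}
Our answers rest on one principle. A layer can extract about $\log(LD)$ bits from a parameter, but no more than the logarithm of the range of the attention scores, which is of order $\Lambda$.
\begin{itemize}
\item[-] For (a), we approximate the whole network by one rational function of its parameters. The accuracy needed in each layer enters the degree only polylogarithmically, and the degree enters the metric entropy only logarithmically. The Lipschitz constant therefore survives only under two logarithms (Theorem \ref{thm:upper}).
\item[-] For (b), we let one layer compute a continuous map that stretches each of many intervals over all of them. A single weight then encodes a long orbit of this map, and no lookup has to be exact (Theorem \ref{thm:lower}).
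\item[-] For (c), we take the supremum of both bounds over $L$. The charge of $T^2$ bits turns out to be necessary (Corollary \ref{cor:sharp}).
\end{itemize}

\noindent{\bf Contribution:} (i) We sharpen the generalization theorem of \cite{source} for the same architecture, in its dependence on depth, width, and norms. (ii) We prove a lower bound that matches jointly in depth, width, heads, length, and norms. It holds for exchangeable tokens and under Frobenius norm constraints. To our knowledge, it is the first such match for deep softmax transformers. (iii) We derive the corresponding $1/n$ rate for the excess risk, together with a minimax lower bound.

\medskip
\noindent{\bf Discussion:} Our bounds concern the squared loss and are sensitive to scale. They do not determine the VC dimension for unbounded weights. When $\Lambda$ is superpolynomial in $LD$, our upper and lower complexities may differ by a factor $O(\log\Lambda)$. The constants in the lower bound are large and not optimized. As in \cite{source,ysl}, there is no layer normalization.

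\subsection*{Related Works}
\noindent{\bf Generalization of Transformers.} The result we improve is the theorem on the generalization error of the transformer in \cite[Appendix C]{source}. Parameter discretization is also used in recent statistical analyses such as \cite{kong,seo}. The term $PT\Lambda$ in our upper bound comes from that argument, and we claim no novelty for it. Norm-based bounds \cite{edelman,trauger} depend mildly on the width but exponentially on the depth, so they can be better for very wide, shallow networks. Truong \cite{truong} and Sakai and Imaizumi \cite{sakai} exploit ranks and Schatten norms, the latter for normalized blocks and up to logarithmic factors. Li et al.\ \cite{offset} derive fast rates from covering bounds, and Cao, Gao, and Yin \cite{cao} give two-sided bounds for next-token prediction in terms of context probabilities.

\medskip
\noindent{\bf VC Dimension of Attention.} The closest work is \cite{ysl}, which proves the bounds $O(PT\log(PL))$ and $\Omega(PT\log(PL/T))$ for hard attention. Their lower bound stores a table in the context and reads $\log L$ bits per layer, extending the bit extraction method of \cite{bmm,bhlm}. We borrow this idea. Our additions are a decoder that tolerates soft weights, a memory that uses the value matrices of all heads, and a rescaling to constant norms. The decoder uses the classical interval covering argument of one-dimensional dynamics \cite{liyorke}. For softmax attention with real weights, Dooley et al.\ \cite{dooley} prove the bound $O(L^4)$ for a fixed architecture. Their lower bound $\Omega(L)$ lets the positional encoding vary, whereas ours is part of the input.

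\medskip
\noindent{\bf Rational Approximation of Neural Networks.} Newman's theorem \cite{newman} has been applied to threshold circuits \cite{ps}, ReLU networks \cite{telgarsky}, and sigmoid networks \cite{lrww}. Zhang and Kileel \cite{zk} already obtain generalization bounds for ReLU networks by passing to a rational network and applying real algebraic geometry. We follow this strategy, with an approximation of the softmax whose degree is polylogarithmic in the range of the scores.

\section{Preliminary}
\noindent{\bf Notations.} Let $[L]=\{1,\dots,L\}$ and $\rho(u)=\max\{u,0\}$, and let $\clip_b$ be the projection onto $[-b,b]$. Fix $r\in[1,\infty]$. The symbol $\|\cdot\|$ stands for the $\ell_r$-norm of a vector and the induced norm of a matrix. For a sequence $X=(x^\ell)_{\ell\in[L]}$ in $\RR^d$, we put $\|X\|=\max_\ell\|x^\ell\|$. The letters $c$ and $C$ are positive absolute constants that may change between lines.

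\medskip
\noindent{\bf Transformer Architecture.} We use the architecture of \cite{source}, with tokens written as columns. Each of the $T$ layers has its own weights and performs two updates in turn,
\begin{equation}\label{eq:layer}
x^\ell\leftarrow x^\ell+A^\sigma\rho(A^{\rm x}x^\ell),\qquad
x^\ell\leftarrow x^\ell+\sum_{i=1}^hW^{\rm v}_i\sum_{j=1}^Lp_i^{\ell j}x^j .
\end{equation}
Here $A^{\rm x},(A^\sigma)^\top\in\RR^{d_\sigma\times d}$ and $W_i^{\rm v}\in\RR^{d\times d}$. The vector $(p_i^{\ell j})_j$ is the softmax of the scores $(s(W^{\rm q}_ix^\ell,W^{\rm k}_ix^j))_j$, where $W_i^{\rm q},W_i^{\rm k}\in\RR^{d_{\rm p}\times d}$ and $d=hd_{\rm p}$. We allow both the Gaussian score of \cite{source} and the dot product score,
\[
s(q,k)=-\|q-k\|_2^2/(2\tau)\quad\text{or}\quad s(q,k)=q^\top k/\tau,\qquad \tau\ge\max\{1,d_{\rm p}^{1-2/r}\}.
\]
The parameter $\theta$ has $P=T(2dd_\sigma+(h+2)d^2)$ entries. We write $F_\theta(X)$ for the final sequence and $f_\theta=\agg\circ F_\theta$ for the prediction in $\RR^{d_{\rm y}}$. Let $D=\max\{d,d_\sigma,d_{\rm y}\}$ and $\cF=\{f_\theta:\theta\in\Theta\}$.

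\begin{assumption}[Parameter Space and Data]\label{as:par}
Let $\gamma\ge2$ and $\omega,R\ge1$. The set $\Theta$ consists of all $\theta$ such that, in every layer,
\[
\|A^{\rm x}\|,\ \|A^\sigma\|,\ \textstyle\sum_i\|W_i^{\rm v}\|\le\gamma,\qquad \max_i\|W_i^{\rm q}\|,\ \max_i\|W_i^{\rm k}\|\le\omega .
\]
The sample consists of $n$ independent copies of a pair $(X,y)$ with $\|X\|\le R$ and $\|y\|_2\le1/2$.
\end{assumption}

\begin{assumption}[Aggregation Layer]\label{as:agg}
The map $\agg$ is fixed and satisfies $\|\agg(X)\|_2\le1/2$. Each of its entries is $1$-Lipschitz with respect to $\|\cdot\|$.
\end{assumption}
The aggregation layer in \cite{source} carries a parameter, which the covering argument there also holds fixed. Our main example is \emph{clipped pooling}, where $d_{\rm y}=1$ and $\agg(X)=\clip_{1/2}(\sum_\ell w_\ell x_1^\ell)$ for a fixed probability vector $w$. It includes mean pooling and reading a class token.

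\medskip
\noindent{\bf Excess Risk.} Let $\cL(f)=\EE\|y-f(X)\|_2^2$, let $\hat\cL$ be its empirical version, and let $f^*(X)=\EE[y\,|\,X]$. As in \cite{source}, the excess risk $\cE(\hat f)=\cL(\hat f)-\cL(f^*)$ of any trained model $\hat f\in\cF$ is the sum of
\begin{gather*}
\cE_{\rm gen}(\hat f)=\cL(\hat f)-\hat\cL(\hat f)+\min_\cF\hat\cL-\min_\cF\cL,\\
\cE_{\rm approx}=\min_\cF\cL-\cL(f^*),\qquad \cE_{\rm opt}=\hat\cL(\hat f)-\min_\cF\hat\cL .
\end{gather*}

\section{Excess Risk Analysis}
We give the upper bound in \S\ref{sec:up} and the lower bound in \S\ref{sec:low}, and we compare them in \S\ref{sec:sharp}. Assumptions \ref{as:par} and \ref{as:agg} are in force throughout. Define
\[
\Lambda=T\log\gamma+\log(\omega R),\qquad \cC=PT\min\{\Lambda,\log(4LD\Lambda)\}.
\]
Put $\cC_\agg=\cC$ for clipped pooling, and $\cC_\agg=\cC+P(\Lambda+\log d_{\rm y})$ for a general aggregation layer.

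\subsection{Generalization Error Analysis}\label{sec:up}
Let $\cM(\eps)$ be the largest number of functions in $\cF$ that are pairwise more than $\eps$ apart in $L_2(\mu)$, maximized over all probability measures $\mu$ on $\{X:\|X\|\le R\}$. It bounds every $L_2(\mu)$ covering number of $\cF$ at scale $\eps$.

\begin{proposition}[Metric Entropy]\label{prop:ent}
For $\eps\in(0,1]$, we have $\log\cM(\eps)\le C(\cC_\agg+P\log(1/\eps))$.
\end{proposition}
\begin{proof}The argument occupies \S\ref{app:stab}--\ref{app:ent}.\end{proof}

\begin{theorem}[Generalization Error]\label{thm:upper}
For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_{\hat f\in\cF}\cE_{\rm gen}(\hat f)\le2\sup_{f\in\cF}|\cL(f)-\hat\cL(f)|\le C\sqrt{\frac{\cC_\agg+\log(1/\delta)}{n}} .
\]
If $d_{\rm y}=1$, every estimator $\hat f$ with values in $\cF$ also satisfies
\begin{equation}\label{eq:fast}
\EE\,\cE(\hat f)\le2\cE_{\rm approx}+2\,\EE\,\cE_{\rm opt}+C\,\frac{\cC_\agg+P\log n}{n}.
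\end{equation}
\end{theorem}
\begin{proof}We deduce this from Proposition \ref{prop:ent} in \S\ref{app:upper}.\end{proof}

\noindent{\bf Highlight.} Suppose that $\gamma$, $\omega$, and $R$ are constants. For any aggregation layer, the coefficient of $n^{-1/2}$ improves from $D^2h^{1/2}T^{3/2}$ in \cite{source} to
\[
Dh^{1/2}T\sqrt{\min\{T,\log(2LDT)\}}+D\sqrt{hT\log d_{\rm y}} .
\]
The gain in $D$ is elementary: we do not treat the output coordinates separately. The gain in $T$ comes from rational approximation. For clipped pooling, we also have $\cC=O(PT\log(PL))$ as long as $\gamma\omega R\le\exp((PL)^{O(1)})$. This is the complexity found for hard attention in \cite{ysl}.

\subsection{Lower Bound Analysis}\label{sec:low}
\begin{assumption}[Regime of the Lower Bound]\label{as:low}
The aggregation layer is clipped pooling, $r=2$, $d_\sigma=d$, $L\ge2$, and $\tau\le2d$. For the dot product score, $d_{\rm p}\ge2$. Moreover, $T,d\ge C_0$ and $\Lambda\ge C_0\log d$, where $C_0$ is a sufficiently large absolute constant.
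\end{assumption}
The last condition holds, for instance, when $T\ge2C_0\log d$, whatever the norms are. In this regime $D=d$ and $P=(h+4)d^2T$. Put
\[
\underline\cC=PT\min\{\Lambda,\log(Ld)\}.
\]

\begin{proposition}[Shattering with Bounded Weights]\label{prop:shat}
Under Assumption \ref{as:low}, there are $N\ge\max\{2,c\,\underline\cC\}$ inputs $X_1,\dots,X_N$ of norm at most $R$ with the following property. For every $(y_\iota)\in\{\pm1/2\}^N$, some $\theta\in\Theta$ makes $f_\theta$ equal to $y_\iota$ on every reordering of the tokens of $X_\iota$, for all $\iota\in[N]$. This $\theta$ even satisfies
\[
\|A^{\rm x}\|_{\rm F},\|A^\sigma\|_{\rm F}\le\gamma,\qquad\|W_i^{\rm v}\|_{\rm F}\le1/h,\qquad\|W_i^{\rm q}\|_{\rm F},\|W_i^{\rm k}\|_{\rm F}\le\omega .
\]
\end{proposition}
\begin{proof}The construction is given in \S\ref{app:blocks}--\ref{app:scale}.\end{proof}

Call a data distribution \emph{admissible} if the $L$ tokens are exchangeable, $\|X\|\le R$, and $y=f(X)$ for some $f\in\cF$.

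\begin{theorem}[Lower Bound]\label{thm:lower}
Let Assumption \ref{as:low} hold and let $n\ge2$.
\begin{itemize}
\item[(i)] For some admissible distribution, $\EE\sup_{\hat f\in\cF}\cE_{\rm gen}(\hat f)\ge c\min\{1,\sqrt{\underline\cC/n}\}$.
\item[(ii)] For every estimator $\hat f$, with values in $\cF$ or not, some admissible distribution has $\EE\,\cE(\hat f)\ge c\min\{1,\underline\cC/n\}$.
\end{itemize}
\end{theorem}
\begin{proof}We deduce this from Proposition \ref{prop:shat} in \S\ref{app:lower}.\end{proof}

Part (i) concerns the bound uniform over trained models, which is the quantity controlled in \cite{source}. Part (ii) applies to every training procedure.

\subsection{From Moderate Lengths to Length Independence}\label{sec:sharp}
Let $\mathcal G_n(L)$ be the supremum of $\EE\sup_{\hat f\in\cF}\cE_{\rm gen}(\hat f)$ over all data distributions allowed by Assumption \ref{as:par}.

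\begin{corollary}[Sharp Rates]\label{cor:sharp}
Under Assumption \ref{as:low},
\[
\sup_{L\ge2}\mathcal G_n(L)\asymp\min\bigl\{1,\sqrt{PT\Lambda/n}\bigr\}.
\]
If also $\Lambda\le(Ld)^\alpha$ for some $\alpha\ge1$, then, with constants depending only on $\alpha$,
\[
\mathcal G_n(L)\asymp\min\Bigl\{1,\sqrt{PT\min\{\Lambda,\log(Ld)\}/n}\Bigr\},
\]
and the minimax excess risk over distributions with $f^*\in\cF$ has order $\underline\cC/n$ for $\underline\cC\le n\le e^{\underline\cC/P}$.
\end{corollary}
\begin{proof}
Integrate the tail bound in Theorem \ref{thm:upper}, use $\cE_{\rm gen}\le2$, and compare with Theorem \ref{thm:lower}(i). For the first claim, $\cC\le PT\Lambda$ for all $L$, while $\underline\cC=PT\Lambda$ for $L\ge e^\Lambda$. For the second, $\cC\le(\alpha+2)\underline\cC$. For the last, apply \eqref{eq:fast} to the empirical risk minimizer and compare with Theorem \ref{thm:lower}(ii).
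\end{proof}

\noindent{\bf Interpretation.} Longer sequences do require more data, by a factor $\log(Ld)$, until this logarithm reaches the order of $\Lambda$. Beyond that point further tokens are free. For constant norms the limiting complexity is $PT^2$. Hence the factor $h^{1/2}T^{3/2}$ in \cite{source} is optimal among length-independent bounds, while $D^2$ should be $D$.

\section{Conclusion}
Over a wide range of sizes and norms, the statistical complexity of a softmax transformer is $PT\min\{\Lambda,\log(LD)\}$. This formula contains the rate of hard attention at one end and the optimal length-independent rate at the other. It remains to decide whether $\Lambda$ can be removed from inside the logarithm in $\cC$, which would give a bound for unbounded weights. It would also be useful to know how layer normalization changes the saturation length.

\appendix
\section{Generalization Error Analysis}
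We first bound the effect of perturbations (\S\ref{app:stab}). We then replace the network by a rational one (\S\ref{app:rat}) and count its sign patterns (\S\ref{app:ent}). The results that we quote are stated in \S\ref{app:aux}.

\subsection{Stability of the Sublayers}\label{app:stab}
Let $B=2\omega R\gamma^{4T}$. Then $B\ge32$, $\log B\le5\Lambda$, and $T\le2\Lambda$. We call the $2T$ updates in \eqref{eq:layer} \emph{sublayers}. Let $\|\theta\|$ be the maximum, over all layers, of the five quantities bounded in Assumption \ref{as:par}. This is a norm on $\RR^P$, and it is at most $B$ on $\Theta$.

\begin{lemma}[Stability]\label{lem:stab}
Let $\theta,\theta'\in\Theta$. On an input of norm at most $R$, all intermediate sequences have norm at most $B/2$. If $\|X\|,\|X'\|\le B$, then every sublayer $\Phi$ satisfies
\[
\|\Phi(X;\theta)-\Phi(X';\theta')\|\le B^6\max\{\|X-X'\|,\|\theta-\theta'\|\},
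\]
and any two scores computed by $\Phi$ on $X$ differ by at most $2B^4$.
\end{lemma}
\begin{proof}
The two sublayers multiply the norm by at most $1+\gamma^2$ and $1+\gamma$. The product is at most $\gamma^4$, which proves the first claim.

Let $\eta$ be the maximum in the display. The term $A^\sigma\rho(A^{\rm x}x)$ changes by at most $3B^2\eta$. Queries and keys have norm at most $B^2$ and change by at most $2B\eta$. The condition on $\tau$ gives $|u^\top v|\le\tau\|u\|\|v\|$ on $\RR^{d_{\rm p}}$. Hence the scores lie in $[-2B^4,0]$ or in $[-B^4,B^4]$, according to their type, and they change by at most $8B^3\eta$.

The derivative of the softmax $p$ in a direction $v$ is $(p_j(v_j-p^\top v))_j$, whose $\ell_1$-norm is at most $2\|v\|_\infty$. So the attention weights change by at most $16B^3\eta$ in $\ell_1$, and $\sum_jp_i^{\ell j}x^j$ changes by at most $(1+16B^4)\eta$. The sum over heads then changes by at most $(2B+16B^5)\eta$. The skip connection adds $\eta$, and both totals are at most $B^6\eta$.
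\end{proof}

\subsection{Rational Approximation of the Transformer}\label{app:rat}
We say that a tuple of functions on $\Theta$ has \emph{degree at most $\Delta$} if it can be written as $(g_1/g_0,\dots,g_m/g_0)$, where the $g_i$ are polynomials of degree at most $\Delta$ and $g_0$ has no zero in $\Theta$. Clearing denominators gives three rules for these bounds.
\begin{itemize}
\item Concatenating tuples adds the degrees.
\item Applying a polynomial map of degree $k$ to a tuple multiplies the degree by $k$.
\item The same holds for applying a univariate rational function of degree $k$ to one function, if its denominator has no zero on the range of that function.
\end{itemize}

\begin{lemma}[Rational Surrogate]\label{lem:rat}
For $\eps\in(0,1]$ and $\|X\|\le R$, there is a tuple $\theta\mapsto\tilde F_\theta(X)$ of degree at most $\Delta$ such that
\[
\sup_{\theta\in\Theta}\|\tilde F_\theta(X)-F_\theta(X)\|\le\eps,\qquad\log\Delta\le C\bigl(T\log(4LD\Lambda)+\log(1/\eps)\bigr).
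\]
\end{lemma}
\begin{proof}
Put $\eta=\eps B^{-12T}$, $\xi=\eta/(9B^2DL)$, $b=\log(L/\xi)$, and $U=2B^4+b$. Both $b$ and $\log U$ are at most $C\log(1/\xi)$.

\medskip
\noindent{\bf Univariate Functions.} Since $\rho(u)=(u+|u|)/2$, rescaling Lemma \ref{lem:newman} gives a rational function $\tilde\rho$ of degree at most $C\log^2(1/\xi)$ with $|\tilde\rho-\rho|\le\xi$ on $[-U,U]$. On $[-2B^4,2B^4]$, the function
\[
\tilde c(u)=\tilde\rho(u+b)-\tilde\rho(u-b)-b
\]
is therefore within $2\xi$ of $\clip_b(u)$. Let $\mathcal T$ be the Taylor polynomial of the exponential at zero with $k=\lceil8(b+1)\rceil$ terms. For $|v|\le b+1$,
\[
|e^{-v}\mathcal T(v)-1|\le e^{2(b+1)}\bigl(e(b+1)/k\bigr)^k\le e^{-6b}\le\xi .
\]
Thus $E=\mathcal T\circ\tilde c$ satisfies
\begin{equation}\label{eq:E}
e^{-4\xi}\le E(u)\,e^{-\clip_b(u)}\le e^{4\xi}\qquad\text{for }|u|\le2B^4 .
\end{equation}
Both $\tilde\rho$ and $E$ have degree at most some $k_0\le C\log^3(1/\xi)$.

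\medskip
\noindent{\bf Softmax.} For scores $s_1,\dots,s_L$ that differ by at most $2B^4$, consider
\[
p_j=\frac1{\sum_{j'}e^{s_{j'}-s_j}},\qquad
\bar p_j=\frac1{\sum_{j'}e^{\clip_b(s_{j'}-s_j)}},\qquad
\tilde p_j=\frac1{\sum_{j'}E(s_{j'}-s_j)} .
\]
The first two denominators are at least $1$, and the third is positive by \eqref{eq:E}. If $s_{j'}-s_j>b$ for some $j'$, then both $p_j$ and $\bar p_j$ lie in $[0,e^{-b}]$. Otherwise their denominators differ by at most $Le^{-b}=\xi$. In both cases $|p_j-\bar p_j|\le\xi$. By \eqref{eq:E}, $|\tilde p_j-\bar p_j|\le e^{4\xi}-1\le8\xi$. Hence $|\tilde p_j-p_j|\le9\xi$.

\medskip
\noindent{\bf Accuracy.} Define $\tilde F_\theta$ by using $\tilde\rho$ and $\tilde p$ in \eqref{eq:layer}. On a sequence of norm at most $B$, this changes a feedforward sublayer by at most $BD\xi\le\eta$, and an attention sublayer by at most $9B^2L\xi\le\eta$. Let $e_t$ be the error after $t$ sublayers. If $e_{t-1}\le1$, the surrogate sequence entering sublayer $t$ has norm at most $B$. Lemma \ref{lem:stab} then gives $e_t\le B^6e_{t-1}+\eta$. By induction,
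\[
e_t\le\eta\sum_{t'<t}B^{6t'}\le\eps\qquad\text{for }t\le2T .
\]
In particular, for every $\theta\in\Theta$, the functions $\tilde\rho$ and $E$ are evaluated only on the intervals above, where they have no poles.

\medskip
\noindent{\bf Degree.} Suppose that the current sequence $Z$ has degree at most $\Delta_0\ge1$. Then $(\theta,Z)$ has degree at most $2\Delta_0$.

A preactivation is quadratic in $(\theta,Z)$, so each of the $Ld_\sigma$ activations has degree at most $4k_0\Delta_0$. The feedforward output is quadratic in $\theta$, $Z$, and the activations. Its degree is at most $2(2+4k_0LD)\Delta_0$.

A score difference is a polynomial of degree $4$ in $(\theta,Z)$, so each of the $hL^2$ weights $\tilde p$ has degree at most $8k_0L\Delta_0$. The attention output is cubic in $\theta$, $Z$, and these weights. Its degree is at most $3(2+8k_0hL^3)\Delta_0$.

We may therefore take $\Delta=(30k_0DL^3)^{2T}$. Since $\log(1/\xi)\le C(LD\Lambda)^2\log(e/\eps)$,
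\[
\log\Delta\le CT\log(4LD\Lambda)+6T\log\log(e/\eps).
\]
Finally, $\log(u/T)\le u/T$ gives $T\log\log(e/\eps)\le T\log T+\log(e/\eps)$, and $T\le2\Lambda$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ent}}\label{app:ent}
\begin{proof}
Let $f_{\theta_1},\dots,f_{\theta_N}$, with $N\ge2$, be pairwise more than $\eps$ apart in $L_2(\mu)$. We bound $N$ in two ways.

\medskip
\noindent{\bf Parameter Discretization.} This step follows \cite{source}. Iterating Lemma \ref{lem:stab} gives
\[
\|f_\theta(X)-f_{\theta'}(X)\|_2\le\sqrt{d_{\rm y}}\,B^{12T}\|\theta-\theta'\| .
\]
Comparing volumes in $\RR^P$ yields $N\le(1+2\sqrt{d_{\rm y}}B^{12T+1}/\eps)^P$. Therefore
\begin{equation}\label{eq:one}
\log N\le CP\bigl(T\Lambda+\log d_{\rm y}+\log(1/\eps)\bigr).
\end{equation}

\noindent{\bf Reduction to Few Inputs.} We use Dudley's sampling argument \cite{dudley}. Two predictions differ by at most $1$ in $\ell_2$. So each pair of our functions differs by more than $\eps/2$ on a set of measure at least $3\eps^2/4$. Draw $m=\lceil3\eps^{-2}\log N\rceil\le5\eps^{-2}\log N$ independent inputs from $\mu$. Since $N^2e^{-3m\eps^2/4}<1$, there is an outcome $X_1,\dots,X_m$ for which every pair differs by more than $\eps/2$ at some $X_i$.

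\medskip
\noindent{\bf Sign Patterns.} Apply Lemma \ref{lem:rat} with accuracy $\eps'=\eps/(6D^2)$.

For clipped pooling, compare each of the $m$ numbers $\sum_\ell w_\ell\tilde F_\theta(X_i)^\ell_1$ with every point of $\eps'\mathbb Z\cap[-1,1]$. If two parameters agree in all comparisons, the clipped versions of these numbers differ by at most $\eps'$. Their true predictions then differ by at most $3\eps'\le\eps/2$ at every $X_i$.

For a general aggregation layer, compare instead each entry of each $\tilde F_\theta(X_i)$ with every point of $\eps'\mathbb Z\cap[-B-1,B+1]$. Agreement now implies that the true final sequences differ by at most $(d+2)\eps'$. The predictions then differ by at most $\sqrt{d_{\rm y}}(d+2)\eps'\le\eps/2$.

In both cases $\theta_1,\dots,\theta_N$ give distinct lists of outcomes. Comparing $g/g_0$ with a number $a$ amounts to finding the sign of $g_0(g-ag_0)$, a polynomial of degree at most $2\Delta$. Let $G$ be the number of comparisons per input. Lemma \ref{lem:warren} gives $N\le(16e\Delta mG)^P$, so
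\[
\log N\le P\log(80e\Delta G/\eps^2)+P\log\log N .
\]
The last term is at most $\frac12\log N+P\log(2P)$, and $P\le5TD^3$. For clipped pooling, $\log G\le C\log(2D/\eps)$, and we obtain
\begin{equation}\label{eq:two}
\log N\le CP\bigl(T\log(4LD\Lambda)+\log(1/\eps)\bigr).
\end{equation}
In general $\log G\le C(\Lambda+\log(2LD/\eps))$, which adds $CP\Lambda$ to \eqref{eq:two}. Taking the smaller of this bound and \eqref{eq:one} proves the proposition.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\begin{proof}
Each of the two differences that make up $\cE_{\rm gen}$ is at most $\sup_\cF|\cL-\hat\cL|$. The loss lies in $[0,1]$ and is $2$-Lipschitz in the prediction. So the loss class has $L_2$ covering numbers at most $\cM(\eps/2)$ at scale $\eps$. Lemma \ref{lem:chain} and Proposition \ref{prop:ent} give the first claim, since $\int_0^1\sqrt{\log(2/\eps)}\,d\eps<\infty$ and $\cC\ge P\log2$.

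For the second claim, apply Lemma \ref{lem:fast} with $\beta=1/n$ and integrate over $\alpha$. With Proposition \ref{prop:ent}, this gives
\[
\EE\,\cE(\hat f)\le2\,\EE\bigl[\hat\cL(\hat f)-\hat\cL(f^*)\bigr]+C(\cC_\agg+P\log n)/n .
\]
If $\bar f$ minimizes $\cL$ over $\cF$, then $\hat\cL(\hat f)\le\cE_{\rm opt}+\hat\cL(\bar f)$. Taking expectations proves \eqref{eq:fast}.
\end{proof}

\section{Lower Bound Analysis}
We describe the inputs and two elementary operations in \S\ref{app:blocks}. In \S\ref{app:net} we build a network that shatters the inputs, ignoring the norm constraints. In \S\ref{app:scale} we rescale it to meet them. Auxiliary notation is local to this appendix.

\subsection{Inputs and Building Blocks}\label{app:blocks}
Let $T_1=\lfloor T/4\rfloor$, $J=\lfloor d/4\rfloor$, $H=hT_1$, and $M=2^m$, where
\[
m=\min\Bigl\{\lfloor10^{-4}\Lambda\rfloor,\ \max\bigl\{\lfloor\log_2(L/2)\rfloor,\lfloor\tfrac13\log_2d\rfloor\bigr\}\Bigr\}.
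\]
For large $C_0$, we have $m\ge1$ and $m\ge c\min\{\Lambda,\log(Ld)\}$. If $2M\le L$, we are in the \emph{long case} and put $K=2M$. Otherwise $M^3\le d$; we call this the \emph{wide case} and put $K=2$. For $\nu\in\{0,\dots,M-1\}$ and $b\in[m]$, let $\bit_b(\nu)$ be the $b$-th binary digit of $\nu$.

\medskip
\noindent{\bf Inputs.} There is one input for each
\[
\iota=(a,j,k,t,b)\in[H]\times[J]\times[J]\times[T_1]\times[m].
\]
Their number is $N=hT_1^2J^2m\ge c\,\underline\cC$. The triple $(a,j,k)$ will select a stored real number, $t$ a digit of that number, and $b$ a bit of that digit. For $\ell\in[L]$, define
\[
\kappa_\ell=(\ell-1)\bmod K,\qquad\pi_\ell=\kappa_\ell\bmod2,\qquad
\lambda_\ell=\begin{cases}2\,\bit_b(\lfloor\kappa_\ell/2\rfloor)-1&\text{(long case)},\\2\kappa_\ell-1&\text{(wide case)}.\end{cases}
\]
Token $\ell$ uses the following $2J+14\le d$ coordinates, grouped into levels.
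\begin{center}
\begin{tabular}{c|c|c|c|c|c|c|c}
level&0&1&2&3&4&5&none\\\hline
coordinates&$1,\kappa_\ell,\kappa_\ell^2,\pi_\ell,a,j,k,t,b$&$u\in\RR^J$&$v\in\RR^J$&$z$&$\bar z$&$q$&$\lambda_\ell,\ o$
\end{tabular}
\end{center}
Here $o$ is the first coordinate, which the aggregation layer reads. The coordinates $u,v,z,\bar z,q,o$ and all unused coordinates start at zero. The level-$0$ coordinates and $\lambda_\ell$ never change. The constant coordinate supplies bias terms. All weights not mentioned below are zero.

\medskip
\noindent{\bf Gates.} For $z\in[0,2M]$ and an integer $i$, three hidden units compute
\[
\gate(z,i)=\rho(z+4Mi)-2\rho(z+4Mi-2M)+\rho(z+4Mi-4M)=z\cdot\mathbf 1\{i=0\}.
\]

\noindent{\bf Pointers.} Let $\eps_0=1/(12HM)$ and $\beta=\frac43\log(4M/\eps_0)$. Let $\chi$ be a linear form in the coordinates of the querying token. A head \emph{with pointer $\chi$ and key $\kappa$} gives token $\ell$ a weight proportional to $\exp(-\beta(\chi-\kappa_\ell)^2)$. For the Gaussian score, take the query $\sqrt{2\tau\beta}\,\chi$ and the key $\sqrt{2\tau\beta}\,\kappa_\ell$. For the dot product score, take $\tau\beta(2\chi,-1)$ and $(\kappa_\ell,\kappa_\ell^2)$. Unused entries are zero.

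If $\chi\in[0,K-1]$, at least $\lfloor L/K\rfloor\ge L/(2K)$ tokens have $|\kappa_\ell-\chi|\le1/2$. Therefore
\begin{equation}\label{eq:leak}
\text{the tokens with }|\kappa_\ell-\chi|\ge1\text{ have total weight at most }2Ke^{-3\beta/4}\le\eps_0 .
\end{equation}
Since $\pi_\ell^2=\pi_\ell=(\ell-1)\bmod2$, the same construction and bound apply to the key $\pi$, with $2$ in place of $K$. For this key, let $\sigma(\chi)$ be the total weight of the tokens with $\pi_\ell=1$. It is an increasing logistic function of $\chi$. Hence
\begin{equation}\label{eq:sig}
\sigma(\chi)\le\eps_0\ \text{ for }\chi\le0,\qquad\sigma(\chi)\ge1-\eps_0\ \text{ for }\chi\ge1 .
\end{equation}

\subsection{The Unconstrained Network}\label{app:net}
\noindent{\bf Encoding by Orbits.} In the long case, put $\phi(z)=\psi(z,b)=\rho(z)$. In the wide case, let $\phi$ be the piecewise linear interpolant of $i\mapsto i\bmod2$ on $\{0,\dots,2M-1\}$. Also put $\psi(z,b)=\psi_0(z+2M(b-1))$, where $\psi_0$ is the piecewise linear interpolant of
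\[
i+2M(b-1)\mapsto\bit_b(\lfloor i/2\rfloor),\qquad0\le i<2M,\quad b\in[m].
\]
Both interpolants vanish at zero. On its domain, each is a sum $\sum_ic_i\rho(\,\cdot-i)$ of at most $2Mm$ terms with $|c_i|\le2$.

Let $w(\chi)$ be the total weight of the tokens with $\pi_\ell=1$ under pointer $\chi$ and key $\kappa$. Define
\[
g(z)=(2M+1)\,w(\phi(z))-1,\qquad z\in[0,2M-1].
\]
This function is continuous and does not depend on $\iota$. For $0\le\nu<M$, let $I_\nu=[2\nu,2\nu+1]$.

\begin{lemma}[Prescribed Orbits]\label{lem:orbit}
For any $\nu_1,\dots,\nu_{T_1}\in\{0,\dots,M-1\}$, there are $z_t\in I_{\nu_t}$ with $z_{t+1}=g(z_t)$ for all $t<T_1$.
\end{lemma}
\begin{proof}
The number $\phi(2\nu)$ is an even integer in $[0,K-1]$, and $\phi(2\nu+1)$ is an odd one. By \eqref{eq:leak} and $(2M+1)\eps_0\le1$, we have $g(2\nu)\le0$ and $g(2\nu+1)\ge2M-1$. By the intermediate value theorem, $g(I_\nu)$ contains every $I_{\nu'}$. Choose any $z_{T_1}\in I_{\nu_{T_1}}$ and take successive preimages.
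\end{proof}

Now fix the labels $(y_\iota)$. For each $(a,j,k)$, define digits $\nu_t$ by $\bit_b(\nu_t)=y_{(a,j,k,t,b)}+1/2$. Let $Z_{ajk}\in[0,2M-1]$ be the starting point $z_1$ that Lemma \ref{lem:orbit} gives for these digits.

\medskip
\noindent{\bf Retrieval ($T_1+1$ layers).} The first feedforward sublayer writes $\gate(\pi_\ell,k-k')$ to $u_{k'}$ for each $k'\in[J]$. Thus $u=\pi_\ell e_k$, where $e_k$ is the $k$-th basis vector of $\RR^J$.

Number the heads of the first $T_1$ layers by $a'\in[H]$. Head $a'$ has pointer $a-a'+1$ and key $\pi$. Its value map sends $u$ to $V_{a'}u$ in the block $v$, for a matrix $V_{a'}\in\RR^{J\times J}$ to be chosen. After these layers, every token holds
\[
v=\sum_{a'}G_{aa'}V_{a'}e_k,\qquad G_{aa'}=\sigma(a-a'+1).
\]
Let $G^0_{aa'}=\mathbf 1\{a'\le a\}$. Its inverse is the first difference matrix. In the operator norm on $\ell_\infty$, this inverse has norm at most $2$, while $G-G^0$ has norm at most $H\eps_0\le1/4$ by \eqref{eq:sig}. So $G$ is invertible, and $G^{-1}$ has norm at most $4$. Set
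\[
(V_{a'})_{jk}=\sum_a(G^{-1})_{a'a}Z_{ajk}.
\]
These entries have absolute value at most $8M$, and $v_{j'}=Z_{aj'k}$ holds exactly for all $j'$. One more layer writes $\sum_{j'}\gate(v_{j'},j-j')=Z_{ajk}$ to $z$.

\medskip
\noindent{\bf Decoding ($T_1$ layers).} In round $t'\in[T_1]$, the feedforward sublayer makes the simultaneous updates
\[
z\leftarrow z-\rho(z),\qquad\bar z\leftarrow\bar z+\gate(z,t-t'),\qquad q\leftarrow q-\rho(q)+\phi(z).
\]
Then one head, with pointer $q$ and key $\kappa$, adds the weighted average of $(2M+1)\pi_\ell-1$ to $z$.

If a round starts with $z=z_{t'}$ and $q\ge0$, it ends with $z=g(z_{t'})$ and $q=\phi(z_{t'})\ge0$. By induction, after the last round every token holds $\bar z=z_t\in I_{\nu_t}$ and $q\ge0$.

\medskip
\noindent{\bf Output (one layer).} The feedforward sublayer sets $q\leftarrow q-\rho(q)+\psi(\bar z,b)$. Each of the $h$ heads has pointer $q$ and key $\kappa$, and adds the weighted average of $\lambda_\ell/h$ to $o$.

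In the long case $q\in I_{\nu_t}$, so $|\kappa_\ell-q|<1$ forces $\lfloor\kappa_\ell/2\rfloor=\nu_t$. In the wide case $q=\bit_b(\nu_t)$, so it forces $\kappa_\ell=\bit_b(\nu_t)$. Either way, such tokens have $\lambda_\ell=2y_\iota$. By \eqref{eq:leak}, every token ends with
\begin{equation}\label{eq:out}
2y_\iota\,o\ge1-2\eps_0\ge1/2 .
\end{equation}

\noindent{\bf Size.} The network has $2T_1+2$ layers. A retrieval layer uses at most $3J$ hidden units. The other layers use at most $6$ in the long case and at most $2Mm+5$ in the wide case. All these numbers are at most $d$ for large $C_0$.

Put $Q=(dTM)^3$. For large $C_0$ we have $1\le\beta\le dTM$. Query and key weights are at most $2\tau\beta H$ in absolute value, value weights at most $8M$, and feedforward weights at most $4M(d+T+m)$. Input coordinates are at most $\max\{4M^2,dT\}$. Hence all weights and input coordinates are bounded by $Q$.

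\subsection{Proof of Proposition \ref{prop:shat}}\label{app:scale}
\begin{proof}
We first amplify the input. We then use the resulting room to shrink the weights.

\medskip
\noindent{\bf Amplification.} Let $E\in\RR^{10\times d}$ select the nine level-$0$ coordinates and $\lambda$. Prepend $T_1$ layers with zero attention weights and
\[
A^{\rm x}=(A^\sigma)^\top=\frac{\gamma}{\sqrt{20}}\begin{pmatrix}E\\-E\\0\end{pmatrix}.
\]
These matrices have Frobenius norm $\gamma$. As $\rho(x)-\rho(-x)=x$, each such layer multiplies the ten coordinates by $1+\gamma^2/20\ge\gamma^{1/10}$. The total depth is $3T_1+2\le T$, and the remaining layers have zero weights.

Let $S=R(1+\gamma^2/20)^{T_1}$. For large $C_0$, we have $T_1\ge T/5$, $S\ge2$, and $\log(\omega S)\ge\Lambda/50$. Moreover, $\log M\le10^{-4}\Lambda$, $\log d\le\Lambda/C_0$, and $\Lambda\ge T\log2$. So $\log(dTM)\le\Lambda/3900$ for large $C_0$, which gives
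\begin{equation}\label{eq:room}
Q^{26}\le\omega S .
\end{equation}

\noindent{\bf Change of Units.} In the network of \S\ref{app:net}, store each level-$i$ coordinate multiplied by $SQ^{-4(i+1)}$. Store $\lambda$ and $o$ multiplied by $S/2$. An initial token then has squared norm at most $S^2/4+9S^2Q^{-6}\le S^2$. Let $X_\iota$ be $R/S$ times this rescaled input. Then $\|X_\iota\|\le R$, and the amplification layers produce the rescaled input exactly.

We adjust the weights so that the computation is unchanged in the new units. Since $\rho$ is positively homogeneous, each hidden unit may also be given any positive scale.
\begin{itemize}
\item \emph{Feedforward weights.} A layer has at most two erasing units, those that subtract $\rho(z)$ from $z$ and $\rho(q)$ from $q$. Give them the scale of the erased coordinate, so that their weights remain $\pm1$. Every other unit writes to one coordinate, say of level $i$, and reads only lower levels. Give it the scale $SQ^{-4i-2}$. Its incoming and outgoing weights are then multiplied by at most $Q^{-2}$. Both matrices thus have squared Frobenius norm at most $2+d^2Q^{-2}\le\gamma^2$.
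\item \emph{Value weights.} In the output layer, each value matrix still has the single nonzero entry $1/h$. Every other value weight leads from a lower level to a higher one, so it is multiplied by at most $Q^{-4}$. Those matrices have Frobenius norm at most $dQ^{-3}\le1/h$.
\item \emph{Query and key weights.} Divide each column by the scale of its coordinate, which is at least $SQ^{-24}$. All scores are unchanged. By \eqref{eq:room}, the Frobenius norms are at most $dQ^{25}/S\le\omega$.
\end{itemize}
The resulting $\theta$ meets the stated bounds and so lies in $\Theta$. By \eqref{eq:out}, the first coordinate of every final token has the sign of $y_\iota$ and absolute value at least $S/4\ge1/2$. The map $F_\theta$ commutes with reorderings of the tokens. Hence clipped pooling returns $y_\iota$ on every reordering of $X_\iota$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
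\begin{proof}
In both parts we draw an index $\iota\in[N]$, reorder the tokens of $X_\iota$ uniformly at random, and attach a label $y_\iota\in\{\pm1/2\}$. By Proposition \ref{prop:shat}, every such distribution is admissible.

(i) Let $\iota$ be uniform on $[N']$, where $N'=\min\{N,n\}\ge2$, and let all labels be $-1/2$. Then $\min_\cF\cL=\min_\cF\hat\cL=0$. Let $n_\iota$ count the occurrences of $\iota$ in the sample. Choose $\hat f\in\cF$ equal to $1/2$ on the indices with $n_\iota<n/N'$ and to $-1/2$ on the others. Then
\[
\cE_{\rm gen}(\hat f)=\frac1{2n}\sum_{\iota\le N'}|n_\iota-n/N'| .
\]
The centered binomial variable $Y=n_\iota-n/N'$ has variance $s^2\ge n/(2N')\ge1/2$, and $\EE Y^4\le s^2+3s^4\le5s^4$. H\"older's inequality gives $\EE|Y|\ge s^3/(\EE Y^4)^{1/2}\ge s/\sqrt5$. Hence $\EE\,\cE_{\rm gen}(\hat f)\ge\sqrt{N'/(40n)}$.

(ii) Give mass $p=1/\max\{N,2n\}$ to each of the first $N-1$ indices, and the remaining mass to the last. Draw the labels $(y_\iota)$ independently and uniformly. Each of the first $N-1$ indices is absent from the sample with probability at least $1-np\ge1/2$. In that event its label is independent of the sample, so any prediction has expected squared error at least $1/4$. The excess risk, averaged over the labels, is therefore at least $(N-1)p/8\ge\min\{1,N/n\}/32$. Some choice of labels attains at least this average.
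\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}
\begin{lemma}[Newman \cite{newman}]\label{lem:newman}
For each integer $k\ge5$, there is a ratio of two polynomials of degree at most $k+1$, with denominator nonzero on $[-1,1]$, that is within $3e^{-\sqrt k}$ of $|u|$ on $[-1,1]$.
\end{lemma}

\begin{lemma}[Warren \cite{warren}, in the form of \cite{gj}]\label{lem:warren}
Any $m\ge P$ real polynomials of degree at most $\Delta\ge1$ in $P$ variables take at most $(8e\Delta m/P)^P$ sign vectors in $\{-1,0,1\}^m$. In particular, the bound $(8e\Delta m)^P$ holds for every $m\ge1$.
\end{lemma}

The next two lemmas carry the usual measurability conditions. These hold here because $\Theta$ is compact and $f_\theta(X)$ is continuous in $(\theta,X)$.

\begin{lemma}[Chaining, {\cite[Theorem 2.14.1]{vw}}, with the bounded differences inequality]\label{lem:chain}
Suppose that a class of $[0,1]$-valued functions has $L_2(\mu)$ covering numbers at most $N(\eps)$ for every probability measure $\mu$. With probability at least $1-\delta$, all its empirical means over $n$ independent observations differ from their expectations by at most
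\[
\frac C{\sqrt n}\Bigl(\int_0^1\sqrt{1+\log N(\eps)}\,d\eps+\sqrt{\log(1/\delta)}\Bigr).
\]
\end{lemma}

\begin{lemma}[Squared Loss, {\cite[Theorem 11.4]{gkkw}}]\label{lem:fast}
Suppose that $y$ and all $f\in\cF$ take values in $[-1,1]$, and that all empirical $L_1$ covering numbers of $\cF$ are at most $N(\eps)$. For $\alpha,\beta>0$,
\[
\mathbb P\Bigl(\exists f\in\cF:\ \cE(f)\ge2\bigl(\hat\cL(f)-\hat\cL(f^*)\bigr)+\alpha+\beta\Bigr)\le14\,N(\beta/40)\,e^{-\alpha n/2568}.
\]
\end{lemma}

\end{document}
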